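# Safety and Uniqueness in Flow Decomposition with Subpath Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiassembly methods reconstruct weighted paths from the flow they induce and from subpath constraints supplied by reads. The data usually admit many reconstructions, so one wants to know which conclusions hold in all of them. We study this question for exact integer flows on DAGs and decompositions of any size. The constraints may be nested and may carry arbitrary integer demands.

Our main result is a min–max formula, with a strongly polynomial algorithm, for the least weight with which a given path occurs in a decomposition satisfying the constraints. It extends the excess-flow characterization of unconstrained safe paths, and yields all maximal safe paths in polynomial time. We also prove that any two solutions are connected by tail swaps. This gives a necessary and sufficient condition for the data to determine the ground truth.

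The formula extends to simple paths in graphs with cycles, provided decompositions may contain closed walks. With general demands, safety becomes coNP-hard if the query may repeat vertices in that model, or if the flow values of a DAG are replaced by intervals.

**Keywords and phrases** Flow decomposition, subpath constraints, safe paths, identifiability, min–max theorem

## 1 Introduction

A collection of weighted source-to-sink paths determines a flow, but the flow seldom determines the paths. Williams, Tomescu and Mumey [17] proposed to narrow the choice by requiring certain subpaths to appear in the decomposition. They called the problem *flow decomposition with subpath constraints* (FDSC). Their experiments showed that the constraints help to recover the ground truth, and also that ambiguity remains.

This paper determines what the flow and the constraints together imply about any given path $Q$. We compute the exact range of the total weight of decomposition paths containing $Q$. In particular, we decide whether $Q$ is *safe*, meaning that it occurs in every solution.

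**Biological setting.** In transcript and strain assembly, edge flows estimate abundances, and reads spanning several edges give constraints. We allow each constraint a *demand*, which is a lower bound on its abundance. The constraints of [17] have demand one. With general demands, nested constraints must be allowed, because a rare long read does not account for a frequent short read inside it. Safe paths are the sequences that an assembler can report without choosing among solutions.

**Related work.** Feasibility for non-nested constraints of demand one was shown to be polynomial in the journal version [18] of [17], and linear by Gibney et al. [5].

Without constraints, Khan et al. [11] proved that a path is safe exactly when its *excess flow* is positive, and Sena et al. [13] treated graphs with cycles. Grigorjew et al. [7] accelerate solvers for constrained instances using these unconstrained safe paths, and remark that this misses some safe paths of the constrained problem. Dias et al. [4] find safe paths of minimum decompositions by integer programming. We know of no previous characterization or polynomial algorithm for safety over all FDSC solutions.

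Ma, Zheng and Kingsford [12, 19] encode real-valued subpath abundances as a flow on a prefix graph, and compute ranges of transcript abundance for such a flow. That encoding gives a linear program for the real relaxation of our problem. It does not show that the relaxation is exact.

We borrow several ideas. The network in Lemma 6 is the hierarchical graph used for superstrings [6]. Our demand closure is close to the greedy constructions of [3, 6] and to the merging in [18]. Our two greedy phases follow the classical treatments of Monge transportation problems [8] and totally balanced matrices [9]. Swaps and bridged repeats come from single-sequence assembly [2, 16].

**Contributions.** For a DAG with an exact integer flow, we prove the following.

- The least abundance of $Q$ over all solutions equals the greatest *excess* of a tiling of $Q$ by subpaths (Theorem 16). The excess adds the demands forced on the tiles, subtracts the greatest possible abundances of their overlaps, and adds the forced crossing traffic that no tile accounts for.
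- The range of $Q$ can be computed in strongly polynomial time, and allowing real weights does not enlarge it. All maximal safe paths can be listed in strongly polynomial time (Corollary 17).
- Any two solutions are connected by tail swaps (Theorem 19). Hence the ground truth is the only solution exactly when each crossing of its paths is bridged by a tight constraint (Corollary 20).

Theorem 21 extends the formula to simple paths in graphs with cycles, with closed walks allowed in the decomposition. Theorems 22 and 23 show that, for general demands, the two further extensions named in the abstract are coNP-hard.

Throughout, we consider *all* solutions. Our bounds are therefore valid for minimum decompositions, but need not be attained by them.

## 2 Preliminaries

▶ **Definition 1.** A *flow network* $G=(V,E,f)$ is a DAG with a unique source $s$ and a unique sink $t$, together with positive integers $f(e)$ obeying conservation at every other vertex. Parallel edges are allowed. We put $n=|V|$ and $m=|E|$, and write $f(v)$ for the flow through $v\ne s,t$.

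A single vertex is a *trivial* path. Paths are nontrivial unless we say otherwise. We write concatenation as juxtaposition. In sums such as $\sum_a c(aY)$ and $\sum_b c(Yb)$, the index runs over the edges that extend $Y$ on the indicated side. The *interior* of $aXb$ is the possibly trivial path $X$.

▶ **Definition 2** (Solution). An *instance* consists of $G$, a set $\mathcal R$ of paths with at least two edges each, and positive integer demands $d(R)$ for $R\in\mathcal R$. For a multiset of $s$-$t$ paths, whose members we call *units*, the *abundance* $c(Y)$ is the number of units containing $Y$. The multiset is a *decomposition* if $c(e)=f(e)$ for every edge. It is a *solution* if, in addition, $c(R)\ge d(R)$ for every $R\in\mathcal R$. A *fractional solution* may have nonnegative real multiplicities.

Algorithms store equal units as one weighted path. We extend $d$ by setting $d(e)=f(e)$ on edges and $d(Y)=0$ on all other paths outside $\mathcal R$. Abundances satisfy

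$$c(Y)=\sum_a c(aY)\ \text{ if $Y$ does not start at $s$},\qquad c(Y)=\sum_b c(Yb)\ \text{ if $Y$ does not end at $t$}.\tag{1}$$

▶ **Problem 3** (Abundance range). Given a feasible instance and a path $Q$, find the minimum $\lambda(Q)$ and the maximum $\mu(Q)$ of $c(Q)$ over all solutions. The path is *safe* if $\lambda(Q)>0$.

For a trivial path $v\neq s,t$ we set $\mu(v)=f(v)$.

▶ **Definition 4** (Closed demand). In order of decreasing length, define

$$d^*(Y)=\max\Big\{d(Y),\ \sum_a d^*(aY),\ \sum_b d^*(Yb)\Big\}.\tag{2}$$

By (1) and induction, every fractional solution has $c\ge d^*$.

The function $d^*$ vanishes except on edges and subpaths of constraints. Store these in a trie, linking each to the two paths obtained by deleting an end edge. Then (2) can be evaluated in $O(N)$ time, where $N=m+\sum_{R\in\mathcal R}|R|^2$. We count arithmetic and dictionary operations at unit cost.

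## 3 Algorithms

### 3.1 From local abundances to solutions

We first show that suitable lower bounds on abundances can always be met.

▶ **Definition 5.** A *profile* is a nonnegative integer function $y$ on paths such that $y(e)=f(e)$ on edges and, for every $Y$,

$$y(Y)\ge\sum_a y(aY),\qquad y(Y)\ge\sum_b y(Yb).$$

The network $H(y)$ has as nodes the trivial paths and the paths $Y$ with $y(Y)>0$. Each nontrivial node $Y$ contributes two arcs:

- an *append arc* into $Y$, from $Y$ without its last edge, carrying $y(Y)-\sum_a y(aY)$;
- a *drop arc* from $Y$, to $Y$ without its first edge, carrying $y(Y)-\sum_b y(Yb)$.

A path in $H(y)$ *spells* the sequence of edges that it appends.

▶ **Lemma 6.** *These arc values form an integer $s$-$t$ flow. Every decomposition of this flow spells a decomposition of $f$ with $c\ge y$.*

*Proof.* The inflow at a nontrivial node $Y$ is

$$y(Y)-\sum_a y(aY)+\sum_a\Big(y(aY)-\sum_b y(aYb)\Big)=y(Y)-\sum_{a,b}y(aYb).$$

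By symmetry, this is also its outflow. At a trivial node $v\ne s,t$, both inflow and outflow equal $f(v)-\sum_{a,b}y(avb)$. The node $s$ has no entering arc and $t$ has no leaving arc. Each arc advances one endpoint of the current path, so $H(y)$ is acyclic.

Along an $s$-$t$ path of $H(y)$, the current node is always a suffix of what has been spelled. Thus each use of an append arc into a node with suffix $Y$ produces a separate occurrence of $Y$. The total flow on these arcs telescopes:

$$\sum_{Z\text{ with suffix }Y}\Big(y(Z)-\sum_a y(aZ)\Big)=y(Y).$$

Hence $c(Y)\ge y(Y)$. When $Y$ is an edge, all its occurrences arise in this way, so equality holds. ◀

Two paths *conflict* if no path contains both.

▶ **Theorem 7.** *The following are equivalent.*

- *(a) There is a solution.*
- *(b) There is a fractional solution.*
- *(c) $d^*(e)=f(e)$ for every edge $e$.*
- *(d) For every edge $e$, every family of pairwise conflicting constraints through $e$ has total demand at most $f(e)$.*

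*If they hold, a solution with $O(N)$ distinct paths can be found in strongly polynomial time.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) because $c\ge d^*\ge d$. Under (c), $d^*$ is a profile. The standard decomposition of the flow on $H(d^*)$ uses at most one distinct path per arc, and Lemma 6 turns it into a solution.

For the equivalence with (d), we claim that $d^*(Y)$ is the greatest total demand of a family $\mathcal A$ of pairwise conflicting paths containing $Y$. We use downward induction on length.

Paths containing different left extensions of $Y$ conflict, and likewise on the right. So each term of (2) is attained by some family.

Conversely, if $Y\in\mathcal A$, then $\mathcal A=\{Y\}$. Otherwise, note that a path ending with $Y$ and a path starting with $Y$ do not conflict. Therefore all members of $\mathcal A$ extend $Y$ on the left, or all extend it on the right. Grouping them by the adjacent edge bounds their total demand by a term of (2). Taking $Y=e$ finishes the proof. ◀

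This already gives a formula for the upper end of the range.

▶ **Corollary 8.** *In a feasible instance, $\mu(Q)$ is the minimum of $f(e)-\sum_{R\in\mathcal A}d(R)$. Here $e$ ranges over the edges of $Q$, and $\mathcal A$ over the possibly empty families of constraints through $e$ that conflict with each other and with $Q$.*

*Proof.* Each such quantity bounds $c(Q)$ from above. If $z$ is their minimum, replacing $d(Q)$ by $\max\{d(Q),z\}$ preserves condition (d). ◀

For the lower end we must prescribe abundances exactly. From now on the instance is feasible.

▶ **Definition 9.** Let $\mathcal F$ be a set of possibly trivial paths avoiding $s$ and $t$, closed under taking subpaths. A *table on $\mathcal F$* assigns an integer $y(aXb)\ge d^*(aXb)$ to every path with interior $X\in\mathcal F$. With $y=f$ on edges, it must satisfy

$$\sum_a y(aXb)=y(Xb),\qquad \sum_b y(aXb)=y(aX).\tag{3}$$

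The right sides are defined, since $aX$ and $Xb$ are edges or have their interiors in $\mathcal F$.

▶ **Lemma 10.** *Extending a table by $d^*$ on all remaining paths gives a profile $y\ge d^*$. A decomposition whose abundances are at least the table entries agrees with the table. Consequently, every table is attained by a solution.*

*Proof.* Theorem 7 gives $y\ge d^*$ on edges, and hence everywhere. Write a path as $Y=Xb$. If $X\in\mathcal F$, then $\sum_a y(aY)=y(Y)$ by (3). Otherwise,

$$\sum_a y(aY)=\sum_a d^*(aY)\le d^*(Y)\le y(Y).$$

Right extensions are symmetric, so $y$ is a profile.

For the second claim, use induction on the length of $X\in\mathcal F$. We have

$$\sum_a c(aXb)=c(Xb)=y(Xb)=\sum_a y(aXb),$$

so the termwise inequalities are equalities. The last claim follows from Lemma 6. ◀

### 3.2 The range of a path reduces to its visits

Fix $Q=(v_0,\dots,v_q)$, with edges $e_1,\dots,e_q$. Write $Q[i,j]$ for its subpath from $v_i$ to $v_j$, and call this a *window* when $i<j$.

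An *entry* is an edge $a\notin Q$ entering some $v_i$ with $0<i<q$. An *exit* is an edge $b\notin Q$ leaving such a vertex. The index of that vertex is the *position* $p(a)$ or $p(b)$. If an edge plays both roles, we treat the roles separately.

A *visit* is a pair $(a,b)$ of an entry and an exit with $p(a)\le p(b)$. We identify it with the path $aQ[p(a),p(b)]b$. It is *inside* $Q[i,j]$ if $i<p(a)$ and $p(b)<j$. For a real vector $x$ indexed by visits, let $x[i,j]$ be the sum over the visits inside $Q[i,j]$.

The excess flow [11] of a window is

$$\operatorname{ex}(i,j)=\sum_{i<h\le j}f(e_h)-\sum_{i<h<j}f(v_h).$$

By conservation, it also equals

$$f(e_{i+1})-\sum_{i<p(b)<j}f(b)\qquad\text{and}\qquad f(e_j)-\sum_{i<p(a)<j}f(a).$$

Given $x$, define $c_x=x$ on visits, and

$$\begin{aligned}
c_x\big(aQ[p(a),j]\big)&=f(a)-\sum_{b:\,p(b)<j}x(a,b) &&(p(a)\le j\le q),\\
c_x\big(Q[i,p(b)]b\big)&=f(b)-\sum_{a:\,p(a)>i}x(a,b) &&(0\le i\le p(b)),\\
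c_x\big(Q[i,j]\big)&=\operatorname{ex}(i,j)+x[i,j] &&(0\le i<j\le q).
\end{aligned}\tag{4}$$

We impose three conditions on $x$:

- **(A)** $x\ge d^*$ on visits.
- **(B)** $c_x\ge d^*$ on the paths in the first two lines of (4).
- **(C)** $c_x\ge d^*$ on windows.

The inequalities in (B) are upper bounds on sums of coordinates. We call them *row bounds* (fixed $a$) and *column bounds* (fixed $b$). The sums in the bounds of one row are nested, and so are those of one column.

▶ **Lemma 11.** *If $x$ lists the abundances of the visits in a fractional solution, then $c=c_x$ on the paths in (4), and $x$ satisfies (A)–(C). Conversely, every integer vector satisfying (A)–(C) arises from a solution.*

*Proof.* Let $\mathcal F$ consist of the subpaths of $Q[1,q-1]$, including the trivial ones; it is empty if $q=1$. Every path with interior in $\mathcal F$ is a visit or appears in (4). On single edges, (4) gives $f$.

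For $X=Q[i,j]\in\mathcal F$ and an entry $a$ at position $i$, subtracting consecutive values in (4) gives

$$\begin{aligned}
c_x(aQ[i,j])&=c_x(aQ[i,j+1])+\sum_{p(b)=j}x(a,b),\\
c_x(Q[i-1,j])&=c_x(Q[i-1,j+1])+\sum_{p(b)=j}c_x(Q[i-1,j]b).
\end{aligned}$$

These identities and their mirror images are exactly the equations (3). They determine the values in (4) from $x$ and $f$, by induction on length. By (1), the abundances of a fractional solution satisfy the same equations. This proves the first assertion, since $c\ge d^*$.

If $x$ is integral and satisfies (A)–(C), then $c_x$ is a table on $\mathcal F$, and Lemma 10 applies. ◀

### 3.3 A min–max formula and a greedy algorithm

It remains to minimize $x[0,q]$ subject to (A)–(C). We first raise all coordinates greedily and then lower them in a different order.

Call $x$ *admissible* if it satisfies (A) and (B). Lowering an admissible vector preserves (B). Since a solution exists, the vector $d^*$ is therefore admissible.

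**Phase 1.** Start from $x=d^*$. Process the visits in nondecreasing order of $p(b)-p(a)$, raising each coordinate as far as (B) permits. Call the resulting integer vector $g$.

▶ **Lemma 12.** *Every admissible real vector $x$ satisfies $x[i,j]\le g[i,j]$ for every window. Consequently, $g$ satisfies (A)–(C), and $c_g(W)=\mu(W)$ for all windows $W$ simultaneously. No fractional solution has $c(W)>\mu(W)$.*

*Proof.* Fix a window. The admissible vectors form a compact set. Among those maximizing the sum inside the window, choose $x$ lexicographically greatest in the processing order.

Suppose $x\ne g$, and let $Z=(a,b)$ be the first visit where they differ. Resetting all later coordinates of $x$ to $d^*$ preserves admissibility. The greedy choice therefore implies $x(Z)<g(Z)$.

If some row bound involving $Z$ is tight for $x$, take the one with the fewest terms. The vector $g$ obeys this bound, so the bound involves a later visit $Z_r=(a,b')$ with $x(Z_r)>g(Z_r)\ge d^*(Z_r)$. The processing order gives $p(b')\ge p(b)$. By nesting, every tight row bound involving $Z$ also involves $Z_r$.

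Similarly, if some column bound involving $Z$ is tight, we obtain a later visit $Z_c=(a',b)$ with $p(a')\le p(a)$ and $x(Z_c)>d^*(Z_c)$. It occurs in all such bounds.

For small $\varepsilon>0$, increase $x(Z)$ by $\varepsilon$, and decrease each of $x(Z_r)$ and $x(Z_c)$ that is defined by $\varepsilon$. If both are defined, also increase $x(a',b')$ by $\varepsilon$. This pair is a visit because $p(a')\le p(a)\le p(b)\le p(b')$.

Condition (A) and the bounds of row $a$ and column $b$ still hold. A row bound involving $(a',b')$ involves $Z_c$, and a column bound involving it involves $Z_r$. So the new vector is admissible.

If $Z_r$ or $Z_c$ is inside our window, so is $Z$. If both are, so is $(a',b')$. Thus the window sum has not decreased. Only coordinates later than $Z$ were lowered, so the vector has increased lexicographically. This contradiction shows that $x=g$.

The remaining statements follow from Lemma 11 and the existence of a solution. ◀

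▶ **Definition 13** (Tiling). A *tiling* $T$ of $Q$ is a sequence of windows $W_k=Q[i_k,j_k]$, for $k=1,\dots,h$, with

$$0=i_1<\dots<i_h,\qquad j_1<\dots<j_h=q,\qquad i_{k+1}\le j_k.$$

Its *overlaps* are the possibly trivial paths $O_k=Q[i_{k+1},j_k]$. Let $U(T)$ be the set of visits inside no tile. The *excess* of $T$ is

$$\operatorname{exc}(T)=\sum_{k=1}^{h}d^*(W_k)-\sum_{k=1}^{h-1}\mu(O_k)+\sum_{Z\in U(T)}d^*(Z).$$

Without constraints, the tiling by single edges has excess $\operatorname{ex}(0,q)$.

For an example with constraints, let $Q$ have three edges of flow 3. Give each of its two inner vertices one entry and one exit, both of flow 2. The excess flow is $-1$. Now constrain each entry to continue on the exit at the same vertex, with demand one. The tiling by edges has excess $9-10+2=1$. The next lemma shows that $Q$ is then safe, although it shares no edge with any constraint.

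▶ **Lemma 14.** *Put $c_x(v)=f(v)$ on trivial overlaps. For every vector $x$ and tiling $T$,*

$$c_x(Q)=\sum_k c_x(W_k)-\sum_k c_x(O_k)+\sum_{Z\in U(T)}x(Z).\tag{5}$$

*Hence every fractional solution has $c(Q)\ge\operatorname{exc}(T)$.*

*Proof.* Set $\operatorname{ex}(i,i)=f(v_i)$. The definition of excess flow gives

$$\operatorname{ex}(0,j_{k+1})=\operatorname{ex}(0,j_k)+\operatorname{ex}(i_{k+1},j_{k+1})-\operatorname{ex}(i_{k+1},j_k).$$

Summing over $k$ shows that the constant terms of (5) agree.

The tiles that have a given visit inside them are consecutive. If there are $r\ge1$ of them, the visit is inside exactly $r-1$ overlaps. If there are none, it belongs to $U(T)$. Either way, its coefficient on the right of (5) is one.

The inequality follows from Lemmas 11 and 12. ◀

**Phase 2.** Start from $x=g$. Process the visits in nondecreasing order of $p(a)$, lowering each coordinate as far as (A) and (C) permit.

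▶ **Lemma 15.** *The final vector $x$ is integral and satisfies (A)–(C), and $c_x(Q)=\operatorname{exc}(T)$ for some tiling $T$.*

*Proof.* Integrality and (A)–(C) are maintained at every step.

Call a visit $Z$ *high* if $x(Z)>d^*(Z)$ at the end. When a high visit was processed, its decrease was stopped by a window $W_Z$ that has $Z$ inside it and for which (C) was tight. This window stays tight. Moreover, every visit inside $W_Z$ that is processed after $Z$ keeps its value in $g$.

Scan the visits in reverse processing order. We maintain a list of tight windows, initially empty, with three properties:

1. The left ends strictly increase along the list, and so do the right ends.
2. Every high visit scanned so far is inside a listed window.
3. Every visit inside two listed windows has $x=g$.

Suppose the scan reaches a high visit $Z=(a,b)$ that is inside no listed window. Write $W_Z=Q[i,j]$. Delete the listed windows whose right end is at most $j$, and put $W_Z$ at the front.

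Every scanned visit has entry position at least $p(a)>i$. If it was inside a deleted window, it is therefore inside $W_Z$. This preserves property 2.

A retained window $Q[i',j']$ has $j'>j>p(b)$. Since $Z$ is not inside it, $i'\ge p(a)>i$, which preserves property 1. A visit inside both this window and $W_Z$ has entry position greater than $i'\ge p(a)$. It was processed after $Z$, so it has $x=g$. This preserves property 3.

After the scan, add each edge of $Q$ that is not yet covered as a window of its own. These windows are tight, because $d^*(e)=f(e)$, and no visit is inside them. The windows now cover $Q$ and none contains another, so in sorted order they form a tiling $T$.

Every tile has $c_x(W_k)=d^*(W_k)$. By property 3 and Lemma 12, every overlap has $c_x(O_k)=\mu(O_k)$. By property 2, $x=d^*$ on $U(T)$. Substituting in (5) completes the proof. ◀

▶ **Theorem 16.** *For every feasible instance and every path $Q$,*

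$$\lambda(Q)=\max\{\operatorname{exc}(T): T\text{ is a tiling of }Q\}.$$

*Solutions attain every integer value of $c(Q)$ in $[\lambda(Q),\mu(Q)]$, and fractional solutions attain no value outside this interval. After $O(N)$ preprocessing, $\lambda(Q)$ and $\mu(Q)$ can be computed in $O(m^2n)$ time.*

*Proof.* By Lemmas 11 and 15, some solution attains the excess of some tiling. Lemma 14 shows that both are optimal, also against fractional solutions. Lemma 12 handles the upper end. Performing Phase 2 one unit at a time passes through integer vectors satisfying (A)–(C), and these attain every intermediate value.

There are $O(m^2)$ visits, $O(mn)$ row and column bounds, and $O(n^2)$ windows. Each required value of $d^*$ can be looked up in $O(n)$ time. A step of Phase 1 inspects and updates $O(n)$ bounds. Prefix sums then give $c_g$ on all windows.

In Phase 2, keep for each $j$ the least slack in (C) among the windows $Q[i,j]$ with $i$ below the current entry position. Lowering $x(a,b)$ is limited by these numbers for $j>p(b)$, and reduces all of them equally. When the entry position advances, the newly relevant windows still have their initial slack $c_g-d^*$. Thus this phase also takes $O(n)$ time per visit and per position. ◀

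▶ **Corollary 17.** *A path is safe if and only if it has a tiling of positive excess. All maximal safe paths can be listed in strongly polynomial time.*

*Proof.* The first statement is immediate. For the second, compute a solution by Theorem 7. Every safe path lies on one of its $O(N)$ distinct paths, and subpaths of safe paths are safe. As in [11], a two-pointer scan of each solution path finds its maximal safe subpaths with $O(n)$ safety tests. Finally, discard duplicates and paths contained in others. ◀

### 3.4 Uniqueness of the ground truth

▶ **Definition 18.** A *crossing* of two units $P$ and $P'$ is a possibly trivial path $X$ such that $P$ contains $aXb$ and $P'$ contains $a'Xb'$, with $a\ne a'$ and $b\ne b'$. The *tail swap* at $X$ exchanges the parts of the two units after $X$.

In a given solution, a constraint $R$ is *tight* if $c(R)=d(R)$. The crossing is *bridged* if some tight constraint satisfies $aXb\subseteq R\subseteq P$ or $a'Xb'\subseteq R\subseteq P'$.

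The swap lowers by one the abundance of each subpath of $P$ containing $aXb$, and of each subpath of $P'$ containing $a'Xb'$. It lowers no other abundance and preserves the flow. It therefore produces another solution exactly when the crossing is not bridged.

▶ **Theorem 19.** *Any two solutions are connected by a sequence of tail swaps in which every intermediate decomposition is a solution.*

*Proof.* For every $\mathcal F$ as in Definition 9, we show that any two solutions with the same table on $\mathcal F$ are connected. The theorem is the case $\mathcal F=\emptyset$. We use downward induction on $|\mathcal F|$. If $\mathcal F$ contains all paths avoiding $s$ and $t$, the two solutions are equal.

Otherwise, choose a shortest possibly trivial path $X\notin\mathcal F$ avoiding $s$ and $t$. The set $\mathcal F'=\mathcal F\cup\{X\}$ is closed under subpaths. Fix the common table on $\mathcal F$. Its extensions to $\mathcal F'$ are the integer matrices $M=(y(aXb))_{a,b}$ that are at least $d^*$ and have the row and column sums prescribed by (3). By induction, the solutions having a given matrix are connected to one another.

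Any two such matrices $M\ne M'$ are connected by elementary moves. Choose $(a,b)$ with $M_{ab}>M'_{ab}$, then $b'$ with $M_{ab'}<M'_{ab'}$, and then $a'$ with $M_{a'b'}>M'_{a'b'}$. Subtract one at $(a,b)$ and $(a',b')$, and add one at $(a,b')$ and $(a',b)$. The result $\widetilde M$ is again an extension, and is closer to $M'$ in the $\ell_1$ norm. It suffices to find solutions with matrices $M$ and $\widetilde M$ that differ by one swap.

Take the profile given by Lemma 10 for the table with matrix $M$. Lower it by one at $aXb$ and at $a'Xb'$, and call the result $y$. We still have $y\ge d^*$. The one-edge extensions of the two lowered paths have interiors outside $\mathcal F'$, so they carry the values $d^*$. By (2), $y$ is still a profile.

Every decomposition of the flow on $H(y)$ spells a solution with $c\ge y$. By Lemma 10, this solution has the fixed table on $\mathcal F$. Its matrix at $X$ exceeds that of $y$ by a nonnegative integer matrix. The difference has sum one in rows $a,a'$ and columns $b,b'$, and sum zero in the other rows and columns. Hence the solution has matrix $M$ or $\widetilde M$.

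In $H(y)$, each of the four arcs

$$aX\to X,\qquad a'X\to X,\qquad X\to Xb,\qquad X\to Xb'$$

carries one unit. We may pair the entering and leaving units at each node arbitrarily. Choose a decomposition with one path through $aX\to X\to Xb$ and another through $a'X\to X\to Xb'$. Exchanging their continuations at node $X$ gives a second decomposition. The two spelled solutions differ by a tail swap at $X$, so their matrices are $M$ and $\widetilde M$. ◀

▶ **Corollary 20.** *A solution is the only solution if and only if every crossing between its paths is bridged. In that case it is also the only fractional solution and the unique minimum solution, and it can be found in strongly polynomial time.*

*Proof.* An unbridged crossing gives a different solution. If all crossings are bridged, no swap leads to another solution, so Theorem 19 gives uniqueness. Then $\lambda(P)=\mu(P)$ for every $s$-$t$ path $P$, and Theorem 16 gives fractional uniqueness. Theorem 7 finds the solution. ◀

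### 3.5 Graphs with cycles

Now allow $G$ to have cycles, still with no edge entering $s$ or leaving $t$. Constraints may be arbitrary walks with at least two edges. A decomposition consists of $s$-$t$ walks and closed walks, and $c(Y)$ counts occurrences of $Y$. A closed walk with $k$ edges offers $k$ starting positions, from each of which it is read periodically.

Admitting closed walks is a real relaxation. Finding a single walk with prescribed edge multiplicities and subwalks is NP-hard [10].

▶ **Theorem 21.** *In this model, conditions (a)–(c) of Theorem 7 are equivalent, and Theorem 16 holds for every simple path $Q$.*

*Proof.* Read "walk" for "path" in Definitions 4, 5 and 9, and require profiles to have finite support and $\mathcal F$ to be finite. Start recursion (2) with $d^*=0$ on walks longer than every constraint and every edge. Equation (1) remains true.

In Lemma 6, the flow on $H(y)$ now decomposes into $s$-$t$ paths and cycles. Each cycle contains an append arc and spells a closed walk. After enough turns around the cycle, all edges of the initial node have been dropped. Hence each node on it is a suffix of the periodic sequence spelled so far. The count of occurrences in Lemma 6 is therefore unchanged.

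The equivalence of (a)–(c) and Lemma 10 use only this lemma, (1) and (2). Sections 3.2 and 3.3, up to Theorem 16, use in addition only that the vertices of $Q$ are distinct. ◀

## 4 Hardness of two extensions

Theorem 21 assumes that the flow is exact and that the query is simple. We show that, for general demands, neither assumption can be dropped unless P = NP. In an *inexact* instance, each $c(e)$ must lie in a given integer interval.

▶ **Theorem 22.** *Deciding whether a path is safe in a feasible inexact instance on a DAG is coNP-hard, even with polynomially bounded flows and demands.*

*Proof.* Satisfiability is NP-hard when each variable occurs at most three times [15]. After eliminating pure literals and renaming, each variable occurs once negatively and once or twice positively. Let there be $K\ge2$ clauses.

Let $Q$ be an $s$-$t$ path with one inner vertex per literal occurrence, and with flow exactly $K$ on each edge. List the occurrences of each variable consecutively, in the order positive, negative, and then the second positive if there is one. For each two consecutive occurrences of the same variable, make the window having exactly these inner vertices a constraint of demand $K-1$.

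For each clause $C$, add a vertex $u_C$ and an edge $(s,u_C)$ of flow exactly one. Add edges with interval $[0,1]$ from $u_C$ to the occurrences in $C$, and from every occurrence to $t$. The instance is feasible: send $K$ units along $Q$, and send each clause unit through one occurrence directly to $t$.

In any solution, each clause unit *selects* the occurrence at which it enters $Q$. By conservation, exactly the exits at selected vertices are used.

If $c(Q)=0$, the $K$ units starting on $Q$ use all $K$ of these exits. A constraint with both inner vertices selected would then have abundance at most $K-2$. So the selected literals are consistent, and the formula is satisfiable.

Conversely, select one true literal in each clause. At each selected vertex, let a different one of the original $K$ units exit, and let the clause unit follow $Q$ to $t$. Each constraint has at most one selected inner vertex, so its demand is met, and $c(Q)=0$. Thus $Q$ is safe exactly when the formula is unsatisfiable. ◀

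▶ **Theorem 23.** *In the model of Section 3.5, deciding whether a walk $Q$ is safe is coNP-hard. This holds for feasible instances with polynomially bounded flows and demands, even if $Q$ repeats no edge and visits each vertex at most twice.*

*Proof.* Take a CNF formula with $r$ variables, each occurring with both signs, and $k$ clauses. Put $K=2r+k$. Create a vertex for each literal occurrence, and vertices $u_z,u'_z$ for each variable $z$.

The walk $Q$ runs from $s$ to $t$ through one block per variable and one block per clause:

- The block of $z$ consists of $u_z$, the sequence $A_z$ of its positive occurrences, the sequence $B_z$ of its negative occurrences, and $u'_z$.
- The block of a clause consists of its occurrences.

Every step of $Q$ uses a new edge of flow $K$. Each $u_z$ and $u'_z$ also has an edge from $s$ and an edge to $t$, both of flow one.

Call a passage of $Q$ through an inner vertex a *stop*. Impose demand $K-1$ on each window whose inner stops are $u_zA_z$, $A_zB_z$, $B_zu'_z$, or a clause block. Sending $K$ units along $Q$ and the others directly through the vertices $u_z,u'_z$ gives a solution.

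In any solution, the two-edge window around a stop has abundance $K$ or $K-1$. In the latter case, call the stop *switched*. An occurrence vertex has two entering and two leaving edges, all of flow $K$. Hence its two stops are either both switched or both unswitched.

Let the *loss* of a block be $K$ minus the abundance of the window whose inner stops form that block. Inclusion–exclusion among the occurrences of $Z$ gives

$$c(YZY')\ge c(YZ)+c(ZY')-c(Z).\tag{6}$$

Consecutive block windows share one edge, so (6) shows that $K-c(Q)$ is at most the total loss.

A clause block loses at most one, and by (6) it loses nothing if none of its stops is switched. A variable block loses at most two, by (6) applied to its first and third constraints. If both $A_z$ and $B_z$ contain a switched stop, the two overlaps between its successive constraints have abundance at most $K-1$. Two applications of (6) then bound its loss by one.

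Consequently, $c(Q)=0$ forces a switched occurrence in every clause, and no variable with switched occurrences of both signs. The formula is then satisfiable.

Conversely, take a satisfying assignment. Regard each edge of $Q$ as $K$ numbered lanes. Reserve one lane number for each clause and two for each variable. We interrupt lanes as follows:

- In a clause block, interrupt its lane at every true occurrence.
- In the block of $z$, interrupt its first lane at $u_z$ and its second at $u'_z$. If $z$ is true, also interrupt the first throughout $A_z$. Otherwise, interrupt the second throughout $B_z$.

Uninterrupted lanes continue straight. At a true occurrence, the lanes interrupted at its two stops exchange continuations. At $u_z$ and $u'_z$, the interrupted lane exchanges with the unit passing from $s$ to $t$.

These pairings define a decomposition into $s$-$t$ walks and closed walks. Within each constraint at most one lane is interrupted, so all demands hold. Every lane is interrupted somewhere, so $c(Q)=0$. Thus $Q$ is safe exactly when the formula is unsatisfiable. ◀

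## 5 Discussion

For exact flows on DAGs, Theorem 16 says that every valid lower bound on the abundance of a path is certified by a tiling. Corollary 20 says when no ambiguity remains at all.

The uniqueness criterion also clarifies the role of parsimony in the experiments of [17]. A constraint of demand one can be tight only on a path of weight one. Such constraints therefore never bridge a crossing between two paths of weight at least two. When the ground truth contains such a crossing, singling it out requires larger demands or an additional criterion, such as minimizing the number of paths.

Several questions remain. We have not optimized the running time, and have not measured how much longer the safe paths become on sequencing data. The proof of Theorem 19 gives no polynomial bound on the number of swaps. Finally, both hardness proofs use demands greater than one, and we leave their unit-demand cases open.
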